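# Sharp Detection Limits for the Direct Treatment Effect on Recurrent Events in the Presence of Terminal Events

Claude

*Autonomous unpublished manuscript*

**Summary.** When treatment changes survival, its direct effect on recurrent events can be defined through separable effects. Huang et al. (2026) proposed a test of this effect, PR-MSMaT, in a proportional rate marginal structural model, and stated that it is asymptotically normal whenever the estimated weights are uniformly consistent. We show that consistency of the weights is neither sufficient for that statistic nor necessary for a valid test. We allow the intensities of recurrence, death and censoring to depend on the whole event history, with Hölder smoothness $s\ge0$, and construct a statistic that is uniformly asymptotically standard normal. It detects log rate ratios of larger order than $n^{-\kappa(s)}$, where

$$
\kappa(s)=\frac12-\frac12\max_{k\ge1}\frac{k-4s}{2k^2+3k+4s(k+1)}.
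$$

No uniformly valid test detects effects of smaller order. The exponent is $2/5$ without any smoothness and is below $1/2$ for every finite $s$. We also find the sharp rate when fitted intensities of known accuracy are available, which includes the root-$n$ case.

**Key words:** hypothesis testing; marginal structural model; minimax rate; recurrent events; separable effects.

## 1. Introduction

A patient with a ventricular assist device may bleed repeatedly and may die during follow-up. If one device prolongs life, its recipients have more time in which to bleed, so a comparison of event counts mixes two effects. Separating them requires an adjustment for death. The risk of death may depend on the number and timing of all earlier bleeds, and this record has no fixed dimension. An analyst therefore needs to know how much must be assumed about that dependence to obtain a valid test, and how much power is then available.

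The mean frequency function (Ghosh and Lin, 2000) and while-alive estimands (Mao, 2023) account for death but do not isolate the direct effect. Separable effects do so by splitting treatment into components (Stensrud et al., 2022), and Janvin et al. (2024) gave weighted estimators of these effects for recurrent events. Huang et al. (2026) combined those estimators with a proportional rate marginal structural model (PR-MSM) to obtain the PR-MSM-assisted test, PR-MSMaT. Their Theorem 1, a null limit theorem under consistent weights, is our starting point.

The closest other methods use influence functions. Martinussen and Stensrud (2023) treat separable effects for competing risks, and Baer et al. (2023) treat total effects on recurrent events. Gui et al. (2026) give a doubly robust estimator of mediation effects on recurrent events. Deng et al. (2026) allow history-dependent hazards in multi-state models with finitely many transitions, and obtain normal limits when a product of nuisance errors is $o_p(n^{-1/2})$. These results do not say what can be tested when such rate conditions fail. To our knowledge, no minimax rate has been established for the hypothesis of Huang et al.

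We construct a test that needs no consistent weights and allows history-dependent censoring (Theorem 1). We prove that it has the optimal detection rate at every smoothness level, with no logarithmic gap (Theorem 2). In particular, no finite amount of smoothness permits uniform root-$n$ inference. We then give valid conditions for a test based on fitted intensities, again with the sharp rate (Theorem 3).

Several ideas are borrowed. Identification from behavior near time zero is familiar in duration analysis (Heckman and Honoré, 1989; Honoré, 1990). Our bias correction follows work on integral functionals and higher-order estimation (Bickel and Ritov, 1988; Kerkyacharian and Picard, 1996; Robins et al., 2008), with a separate subsample for each factor as in Newey and Robins (2018). The lower bounds use random sign perturbations (Birgé and Massart, 1995; Robins and Ritov, 1997; Robins et al., 2009). The formulation in terms of nuisance accuracy is due to Balakrishnan et al. (2023).

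Section 2 re-examines the conditions for PR-MSMaT, and Section 3 sets out the model. Section 4 presents the new test and Section 5 its optimality. Section 6 treats fitted intensities, and Section 7 discusses limitations. Proofs are in Appendices I–IV.

## 2. PR-MSMaT: A Revisit

Scale follow-up to $[0,1]$. Let $\mu_a(t)$ be the mean number of recurrences by time $t$ when the treatment component acting on recurrence is set to $a$ and the component acting on death is set to $0$. Relabeling the arms covers the other choice. The PR-MSM is

$$
\mu_1(t)=e^{\beta}\mu_0(t),\qquad 0\le t\le1, \tag{1}
$$

and the hypothesis is $H_0:\beta=0$. With treatment indicators $A_i$ and at-risk indicators $Z_i$, PR-MSMaT standardizes

$$
U_n=\int_0^1\sum_i Z_i(t)A_i\,\{d\hat\mu_1(t)-d\hat\mu_0(t)\},
$$

where $\hat\mu_1$ uses estimated weights to replace the death hazard of arm 1 by that of arm 0.

Uniform consistency of the weights does not give a normal limit. Suppose that all intensities equal one, and that the fitted death hazards are $1+n^{-1/4}$ in arm 1 and $1$ in arm 0. The fitted weight of a survivor is $\exp(tn^{-1/4})$, which tends uniformly to the true weight 1. With the true weight, $U_n=O_p(n^{1/2})$. The fitted weight adds

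$$
\int_0^1(e^{tn^{-1/4}}-1)\,\hat S^1(t)\sum_iA_i\,dN_i(t),
$$

where $\hat S^1$ is the Kaplan–Meier estimator in arm 1 and $N_i$ counts recurrences. By the law of large numbers, this term divided by $n^{3/4}$ has a positive limit. The variance estimator in Appendix II of Huang et al. is $O_p(n)$, so the statistic diverges under $H_0$.

## 3. Separable Effects Framework in Continuous Time

We observe $n$ independent subjects from a trial with fixed, known probabilities $\pi_a=P(A=a)\in(0,1)$. The processes $N=N^Y$, $N^D$ and $N^C$ count observed recurrences, death and censoring, and have no common jumps. Let $X_t$ be the list of recurrence times before $t$. Given $A=a$, the process $N^\bullet$ has intensity $Z(t)\lambda_a^\bullet(t,X_t)$ for $\bullet\in\{Y,D,C\}$.

For a history $x=(t_1,\dots,t_k)$, write $|x|=k$, and let $x_u$ be the part of $x$ before time $u$. We assume that the intensities are Borel functions and that, for a fixed $M\ge2$,

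$$
M^{-1}\le\lambda_a^Y(t,x)\le M,\qquad 0\le\lambda_a^D(t,x),\ \lambda_a^C(t,x)\le M(1+|x|). \tag{2}
$$

The number of recurrences is not bounded. For a window $0<h\le1$, define

$$
\mathcal If(t,x)=\int_0^tf(u,x_u)\,du,\qquad 
\langle f\rangle=\int_0^h\sum_{k\ge0}\int_{0<t_1<\dots<t_k<t}f(t,x)\,dx\,dt .
$$

The observed and counterfactual densities of being at risk at $t$ with history $x$ are

$$
p_a=e^{-\mathcal I(\lambda_a^Y+\lambda_a^D+\lambda_a^C)}\prod_{j\le|x|}\lambda_a^Y(t_j,x_{t_j}),\qquad
q_a=e^{-\mathcal I(\lambda_a^Y+\lambda_0^D)}\prod_{j\le|x|}\lambda_a^Y(t_j,x_{t_j}).
$$

Under the identification conditions for separable effects, the g-formula of Janvin et al. (2024) reads

$$
\mu_a(h)=\langle q_a\lambda_a^Y\rangle=\langle p_a\lambda_a^YW_a\rangle,\qquad 
W_a=\exp\{\mathcal I(\lambda_a^D+\lambda_a^C-\lambda_0^D)\}. \tag{3}
$$

We take (3) as the definition of $\mu_a$. By (2), $M^{-1}e^{-2M}h\le\mu_a(h)\le Mh$, so $\beta$ is bounded.

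Let $\mathcal P_0$ be the class of laws satisfying (1) and (2). For $s>0$, let $\mathcal P_s\subset\mathcal P_0$ consist of the laws for which, for every $k$, each intensity has Hölder-$s$ norm at most $M(1+k)$ on the simplex $\{0\le t_1\le\dots\le t_k\le t\le1\}$. With $\ell=\lceil s\rceil-1$, this norm is the maximum of the suprema of the partial derivatives of order at most $\ell$ and the Hölder-$(s-\ell)$ seminorms of those of order $\ell$.

## 4. Localized PR-MSM-assisted Test

Under (1), every window $[0,h]$ identifies $\beta$. A shorter window contains fewer events, but it also makes long histories rare. The best balance is governed by

$$
\gamma=\max_{k\ge1}\frac{k-4s}{2k^2+3k+4s(k+1)},\qquad \kappa(s)=\frac{1-\gamma}{2},\qquad r_n=n^{-\kappa(s)}. \tag{4}
$$

The ratio in (4) is positive for integers $k>4s$ and is at most $1/(2k+3)$. Hence the maximum is attained and $0<\gamma\le1/5$. We use the window

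$$
h=n^{-\gamma}/\rho_n,\qquad \rho_n\to\infty,\quad\rho_n\le\log n. \tag{5}
$$

By (3),

$$
\mu_a(h)=\mathbb E\{N(h)\mid A=a\}+\Delta_a,\qquad\Delta_a=\langle p_a\lambda_a^Y(W_a-1)\rangle .
$$

We expand $\Delta_a$ as a polynomial in the densities of observed gap times and estimate each term directly. Appendix I constructs the resulting estimator $\hat\Delta_a$. For $s=0$ it is simply

$$
\hat\Delta_a=\iint_{0<v<t\le h}d\hat F_a^Y(t)\,d(\hat F_a^D+\hat F_a^C-\hat F_0^D)(v).
$$

Here $\hat F_a^\bullet$ is the empirical cumulative incidence, with weights $I(A=a)/\pi_a$, of a first transition of type $\bullet$. The two factors are computed on different halves of the sample.

Let $\mathbb P_n$ denote the sample average. Put $\phi_a=I(A=a)N(h)/\pi_a$ and $\hat\mu_a=\mathbb P_n\phi_a+\hat\Delta_a$. Define

$$
T_n(b)=\frac{\sqrt n\,(\hat\mu_1-e^b\hat\mu_0)}{\hat\sigma(b)}, \tag{6}
$$

where $\hat\sigma^2(b)$ is the sample variance of $\phi_1-e^b\phi_0$. The level-$\alpha$ test rejects $H_0$ when $|T_n(0)|>\Phi^{-1}(1-\alpha/2)$, with $\Phi$ the standard normal distribution function.

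**Theorem 1.** *Fix $s\ge0$ and choose $h$ as in (5).*

*(a) With $\beta$ denoting the parameter of $P$,*

$$
\sup_{P\in\mathcal P_s}\sup_{z}\big|P\{T_n(\beta)\le z\}-\Phi(z)\big|\to0 .
$$

*(b) If $\delta_n/r_n\to\infty$ and $\rho_n=\min(\delta_n/r_n,\log n)$, then the power of the test tends to one uniformly over $\{P\in\mathcal P_s:|\beta|\ge\delta_n\}$.*

The proof is in Appendix II. Part (a) gives uniform control of the type I error, and inverting (6) gives uniformly valid confidence sets. For $s=0$, the only regularity condition is (2).

## 5. Detection Boundary

Let $P_\delta$ be the law with $\lambda_1^Y\equiv e^\delta$ and all other intensities equal to one. It satisfies (1) with $\beta=\delta$. Even this homogeneous Poisson alternative cannot be detected below the rate $r_n$.

**Theorem 2.** *Fix $s\ge0$ and let $0<\delta_n=o(r_n)$. For every sequence of possibly randomized tests $\Psi_n$,*

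$$
\limsup_{n\to\infty}\Big\{\mathbb E_{P_{\delta_n}}\Psi_n-\sup_{P\in\mathcal P_s:\ \beta=0}\mathbb E_P\Psi_n\Big\}\le0 .
$$

*This remains true if the censoring hazards are known to equal one.*

The proof is in Appendix III. Theorems 1 and 2 identify $n^{-\kappa(s)}$ as the minimax detection rate. Some values follow.

| Smoothness $s$ | Maximizing $k$ in (4) | $\kappa(s)$ |
|---|---|---|
| $0$ | 1 | $2/5$ |
| $1/2$ | 5 | $37/77\approx0.481$ |
| $1$ | 10 | $67/137\approx0.489$ |
| $2$ | 19 | $464/939\approx0.494$ |

The maximizing $k$ is the length of the histories that matter most. Among subjects with $k$ recurrences, the death and recurrence intensities can oscillate together on cells of side $\eta=(h^{k+1}/n)^{1/k}$ without being detected. This shifts the apparent log rate ratio by about $h^{k+1}\eta^{2s}$. Equating the shift with the standard error $(nh)^{-1/2}$ gives the ratio in (4).

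Theorem 2 has two further consequences. First, no estimator of $\mu_1(1)-\mu_0(1)$ is uniformly root-$n$ consistent on $\mathcal P_s$, since it would yield a valid test detecting some $\delta_n$ with $n^{-1/2}\ll\delta_n\ll r_n$. Second, a test cannot adapt to $s$: validity on $\mathcal P_s$ limits its power even at the infinitely smooth law $P_\delta$.

## 6. Tests Based on Fitted Intensities

A faster rate is possible when the analyst has accurate models. In this section censoring is independent, meaning that $\lambda_a^C(t,x)$ does not depend on $x$.

Split the sample into halves. On each half, fit $\hat\lambda_a^Y$ and $\hat\lambda_a^D$ by any method that respects (2). On the same half, compute two Nelson–Aalen estimators per arm, truncated at $M$: $\hat\Gamma_a$ for censoring, and $\hat B_a$ for death before the first recurrence. With $t_1=\infty$ for the empty history, put

$$
\hat H_a(t,x)=\hat B_a(t\wedge t_1)+\int_{t\wedge t_1}^t\hat\lambda_a^D(u,x_u)\,du,\qquad 
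\hat W_a=e^{\hat H_a-\hat H_0+\hat\Gamma_a},
$$

$$
\hat R_a=e^{\mathcal I(\hat\lambda_0^Y-\hat\lambda_a^Y)+\hat\Gamma_0}\prod_{j\le|x|}\frac{\hat\lambda_a^Y}{\hat\lambda_0^Y}(t_j,x_{t_j}).
$$

These estimate $W_a=q_a/p_a$ and $R_a=q_a/p_0$.

Let $\hat V_a(t,x)$ be the expected number of recurrences in $(t,h]$, under the intensities $(\hat\lambda_a^Y,\hat\lambda_0^D)$, for a subject alive at $t$ with history $x$. Put $\hat G_a(t,x)=1+\hat V_a(t,x+t)-\hat V_a(t,x)$, where $x+t$ appends a recurrence at $t$. For each subject in the other half, evaluate

$$
\hat\phi_a=\hat V_a(0,\emptyset)
+\frac{I(A=a)}{\pi_a}\int_0^h\hat W_a\hat G_a\,(dN-Z\hat\lambda_a^Ydt)
-\frac{I(A=0)}{\pi_0}\int_0^h\hat R_a\hat V_a\,(dN^D-Z\hat\lambda_0^Ddt), \tag{7}
$$

with integrands taken at $(t,X_t)$. This is the usual one-step score, as in Deng et al. (2026, Lemma 1), apart from the window and the use of $\hat B_a$. Define $\tilde T_n(b)$ by (6), using $\hat\mu_a=\mathbb P_n\hat\phi_a$ and the sample variance of $\hat\phi_1-e^b\hat\phi_0$.

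Measure the errors by

$$
e_Y=\sup|\hat\lambda_a^Y-\lambda_a^Y|,\qquad e_D=\sup\frac{|\hat\lambda_a^D-\lambda_a^D|}{1+|x|},
$$

with suprema over $t$, $x$, both arms and both halves. Below, $h$, $\varepsilon_Y$ and $\varepsilon_D$ are deterministic sequences.

**Theorem 3.** *Consider laws in $\mathcal P_0$ with independent censoring.*

*(a) Along any sequence of such laws with $e_Y=O_p(\varepsilon_Y)$ and $e_D=O_p(\varepsilon_D)$, we have $\tilde T_n(\beta)\overset d\to N(0,1)$ provided that*

$$
nh\to\infty,\qquad h(\varepsilon_Y+\varepsilon_D)^2\to0,\qquad nh^5\varepsilon_Y^2\varepsilon_D^2\to0. \tag{8}
$$

*If also $\sqrt{nh}\,|\beta|\to\infty$, then $|\tilde T_n(0)|\to\infty$ in probability.*

*(b) Let the fitted intensities be given functions, let $n^{-1/2}\le\varepsilon_Y\le1$ and $0\le\varepsilon_D\le1$, and consider the class of laws with $e_Y\le\varepsilon_Y$ and $e_D\le\varepsilon_D$. Put*

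$$
\tilde r_n=n^{-1/2}+n^{-2/5}(\varepsilon_Y\varepsilon_D)^{1/5}.
$$

*If $\tilde r_n\ll\delta_n\le1$, the test with $h=1/(n\tilde r_n\delta_n)$ has asymptotic level $\alpha$ and power tending to one on $|\beta|\ge\delta_n$, uniformly over the class. When the given intensities all equal one, the conclusion of Theorem 2 holds for this class whenever $0<\delta_n=o(\tilde r_n)$.*

The proof is in Appendix IV. At $h=1$, condition (8) is the familiar requirement of consistency together with $\varepsilon_Y\varepsilon_D=o(n^{-1/2})$, and it gives a valid root-$n$ test over the whole follow-up. When $\varepsilon_Y\varepsilon_D\gg n^{-1/2}$, the rate $\tilde r_n$ is of strictly smaller order than the doubly robust error bound $n^{-1/2}+\varepsilon_Y\varepsilon_D$.

## 7. Discussion

The hypothesis of no separable direct effect can be tested with a normal reference distribution under intensity bounds alone. Theorems 1–3 determine how much power is gained from smoothness or from accurate models.

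The level of the tests does not rely on proportional rates, since $\mu_1=\mu_0$ already implies (1). Their power does rely on it, and a short window will miss an effect that begins late. We have assumed a randomized trial without covariates and a bounded recurrence intensity.

The results are asymptotic, and we report no simulations. The number of terms in $\hat\Delta_a$ grows quickly with $s$, so for large $s$ the construction mainly shows what is attainable. The case $s=0$ and the score (7) are the natural candidates for applications. Optimal constants and the choice of window in finite samples remain open.

## Appendix

Throughout, $c$ and $C$ are positive constants that depend only on $M$, $\pi_1$ and $s$. Limits are taken along an arbitrary sequence of laws in the class considered, which gives uniformity. We use the standard compensator, isometry and likelihood formulas for counting processes (Andersen et al., 1993, Chapter II).

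By (2), $N(h)$ is stochastically dominated in each arm by a Poisson variable with mean $Mh$. Histories of length $k$ before $t$ have volume $t^k/k!$, so for fixed $C$ and $j$,

$$
\langle C^{|x|}I(|x|\ge j)\rangle=O(h^{j+1}). \tag{A.1}
$$

### I. Construction of the Estimator $\hat\Delta_a$

Let $K$ be the largest integer with $\gamma(2K+3)<1$. Then $K\ge0$, and $K=0$ when $s=0$. Since $\gamma(2K+5)\ge1$, the choice (5) gives

$$
h^{K+3}=o(\sqrt{h/n}),\qquad nh^{2K+3}\to\infty. \tag{A.2}
$$

Take $n$ large enough that $(K+1)h\le1$.

*Step 1: observable densities.* For $0\le j\le K$, $y\in[0,h]^j$ and $v\in[0,h]$, let $x$ be the history with successive gaps $y_1,\dots,y_j$, and let $t=y_1+\dots+y_j+v$. Put

$$
p_{a,j}(y,v)=p_a(t,x),\qquad F_{a,j}^\bullet(y,v)=p_a(t,x)\lambda_a^\bullet(t,x).
$$

Thus $F_{a,j}^\bullet$ is the subdensity, in arm $a$, of $j$ initial recurrences with gaps $y$ followed by a transition of type $\bullet$ after a gap $v$. With $F^Y_{a,-1}=1$,

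$$
p_{a,j}(y,v)=F_{a,j-1}^Y(y)-\sum_\bullet\int_0^vF_{a,j}^\bullet(y,v')\,dv' . \tag{A.3}
$$

By (2), $c\le p_{a,j}\le C$ and $F_{a,j}^\bullet\le C$.

For $s>0$, each $F_{a,j}^\bullet$ has Hölder-$s$ norm at most $C$ on its cube. Indeed, the integral of an intensity over a gap equals the length of that gap times an average of the intensity composed with linear maps. Averages, products, exponentials and these compositions all preserve bounded Hölder norms.

*Step 2: polynomial approximation.* Write $u_a=\lambda_a^D+\lambda_a^C-\lambda_0^D$. For $t\le h$ we have $|\mathcal Iu_a|\le2M(1+|x|)h$ and $p_a\lambda_a^Y\le M^{|x|+1}$. Taylor's formula and (A.1) give

$$
\Delta_a=\sum_{i=1}^{K+1}\frac1{i!}\big\langle I(|x|\le K)\,p_a\lambda_a^Y(\mathcal Iu_a)^i\big\rangle+O(h^{K+3}). \tag{A.4}
$$

If $x$ has gaps $y_1,\dots,y_k$ and $y_{k+1}$ is the remaining time to $t$, then

$$
\mathcal I\lambda_a^\bullet(t,x)=\sum_{j=0}^k\int_0^{y_{j+1}}\frac{F_{a,j}^\bullet}{p_{a,j}}(y_1,\dots,y_j,v)\,dv. \tag{A.5}
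$$

To remove the denominators, put $\hat c_{a,0}=1$. For $1\le j\le K$, let $\hat c_{a,j}$ be

$$
h^{-j}\pi_a^{-1}\,\mathbb P_n I(A=a,\ \text{the first $j$ transitions are recurrences with gaps at most } h),
$$

truncated to $[M^{-j},M^j]$. This interval contains $F^Y_{a,j-1}(0)$.

Let $s'=\min(s,1)$ if $s>0$, and $s'=1$ if $s=0$. Before truncation, $\hat c_{a,j}$ estimates $F^Y_{a,j-1}(0)$ with bias $O(h^{s'})$ and variance $O\{(nh^j)^{-1}\}=o(h^2)$. By (A.3), therefore, $\sup|p_{a,j}-\hat c_{a,j}|=O_p(h^{s'})$ for $0\le j\le K$. In (A.5), replace $1/p_{a,j}$ by

$$
\sum_{i=0}^{i_0-1}\frac{(\hat c_{a,j}-p_{a,j})^i}{\hat c_{a,j}^{\,i+1}},\qquad i_0=\lceil(K+1)/s'\rceil .
$$

The remainder of this geometric series is uniformly $O_p(h^{K+1})$. Hence (A.5) changes by $O_p(h^{K+2})$ and (A.4) by $O_p(h^{K+3})$.

Now substitute (A.3) and multiply out, giving every integral its own variable. Up to $O_p(h^{K+3})$, $\Delta_a$ becomes a linear combination of a fixed number of terms

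$$
Q=\int g(y,v_1,\dots,v_J)\prod_{j=1}^JF_j(y,v_j)\,dy\,dv_1\cdots dv_J . \tag{A.6}
$$

The coefficients are known bounded functions of the $\hat c_{a,j}$, and each term has the following form.

- The shared variable is $y\in[0,h]^k$, with $0\le k\le K$, and $J\le C$.
- The function $g$ is the known indicator of the limits of integration.
- Each $F_j$ is a density from Step 1, evaluated at an initial segment of $y$ followed by its own variable $v_j\in[0,h]^{d_j}$, where $d_j\in\{0,1\}$.
- We have $\sum_jd_j\ge2$, because $p_a\lambda_a^Y$ contributes the final gap and at least one numerator from (A.5) is present.

*Step 3: estimation of one term.* Split the sample into $J$ disjoint groups of size $\lfloor n/J\rfloor$. Suppose that $F_j$ refers to arm $a$. Consider a subject of group $j$ and arm $a$ whose initial transitions have the types defining $F_j$, with all gaps at most $h$. Assign this subject mass $1/\pi_a$ at its vector of gaps, multiplied by Lebesgue measure in the coordinates of $y$ that $F_j$ does not use. Assign the zero measure to the other subjects, and let $\hat F_j$ be the group average.

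The random measures $\hat F_j$ are independent and have mean densities $F_j$. Boundedness of $F_j$ and the Cauchy–Schwarz inequality in the unused coordinates give $\operatorname{Var}(\int f\,d\hat F_j)\le Cn^{-1}\int f^2$ for bounded Borel $f$. Applying this to one factor at a time yields

$$
\mathbb E\Big\{\int f\,d\bigotimes_{j\in S}(\hat F_j-F_j)\Big\}^2\le Cn^{-|S|}\int f^2,\qquad\emptyset\ne S\subset\{1,\dots,J\}. \tag{A.7}
$$

If $k=0$, put $\hat Q=\int g\prod_jd\hat F_j$.

If $k\ge1$, then $s>0$. Put

$$
L=n^{\gamma(k+1)},\qquad \eta=h/\lceil hn^{1/k}\rceil,\qquad\eta'=h/\lceil h(nL)^{1/k}\rceil .
$$

Since $k\le K$, we have $L^2\le n$, $\eta^{-k}\asymp n$ and $(\eta')^{-k}\asymp nL$. Let $\Pi$ and $\Pi'$ be the $L_2$ projections, in $y$ only, onto piecewise polynomials of degree at most $\lceil s\rceil-1$ on the grids of side $\eta$ and $\eta'$. The kernel of $\Pi$ is symmetric, is bounded by $C\eta^{-k}$, and vanishes unless its arguments share a cell. The same holds for $\Pi'$ with $\eta'$. Both projections act on measures through their kernels.

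Write each factor in (A.6) as a sum of a low, a middle and a high part:

$$
F_j=\Pi F_j+(\Pi'-\Pi)F_j+(\mathrm{Id}-\Pi')F_j .
$$

Expand the product and keep the terms with at most two non-low parts, of which at most one is high. Replacing each $F_j$ by $\hat F_j$ in these terms defines $\hat Q$. The products are well defined because at most one factor is unsmoothed in $y$.

**Lemma 1.** *If $k=0$, then $\hat Q$ is unbiased and has variance at most $Ch^2/n$. If $1\le k\le K$, then*

$$
|\mathbb E\hat Q-Q|\le Ch^{k+2}(nL)^{-2s/k},\qquad\operatorname{Var}(\hat Q)\le Ch^{k+2}L/n .
$$

*Proof.* Let $k\ge1$. By independence, each retained term is estimated without bias. By Taylor's formula, the low, middle and high parts are bounded by $C$, $C\eta^s$ and $C(\eta')^s$. A discarded term has at least three non-low parts or two high parts, and the domain has volume at most $h^{k+2}$. The bias is therefore at most $Ch^{k+2}\{\eta^{3s}+(\eta')^{2s}\}$. Since $L^2\le n$, we have $n^{-3s/k}\le(nL)^{-2s/k}$, which proves the first bound.

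For the variance, $\hat Q$ is a signed sum of boundedly many terms $\int g\prod_j\Pi_j\hat F_j$ with $\Pi_j\in\{\Pi,\Pi',\mathrm{Id}\}$. In each, at most two of the $\Pi_j$ differ from $\Pi$, and at most one is the identity. Substitute $\hat F_j=F_j+(\hat F_j-F_j)$, and consider the term whose centered factors form a nonempty set $S$. Integrating $g$ and the other factors over their own variables gives a function $g_S(y,v_S)$ with

$$
|g_S|\le Ch^{\sum_{j\notin S}d_j}.
$$

Choose $j_0\in S$ with the finest operator, in the order $\mathrm{Id},\Pi',\Pi$. Every other $j\in S$ has a projection kernel $\mathcal K_j$, and at most one of these is the kernel of $\Pi'$. The term has the form in (A.7), where $f$ is obtained by applying $\Pi_{j_0}$ in $y$ to

$$
g_S(y,v_S)\prod_{j\in S\setminus\{j_0\}}\mathcal K_j(y,y^{(j)}).
$$

The operator $\Pi_{j_0}$ is an $L_2$ contraction. Also, $\int\mathcal K_j(y,y')^2dy'$ is at most $Cn$ for $\Pi$ and at most $CnL$ for $\Pi'$. Hence

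$$
\int f^2\le Ch^{k+\sum_jd_j}\,n^{|S|-1}L,
$$

and (A.7) gives the variance bound. For $k=0$, the same expansion has $f=g_S$ and $\int f^2\le Ch^2$. $\square$

Finally, $\hat\Delta_a$ is the linear combination from Step 2 with every $Q$ replaced by $\hat Q$.

### II. Proof of Theorem 1 (Asymptotic Normality and Power)

The following lemma is also used for Theorem 3.

**Lemma 2.** *Let $nh\to\infty$. Let $\phi_0,\phi_1$ be functions of one observation with $\mathbb E\phi_a^2+\mathbb E\phi_a^4\le Ch$ and $\sigma^2(b):=\operatorname{Var}(\phi_1-e^b\phi_0)\ge ch$ for all $b$. Suppose that*

$$
\hat\mu_a-\mu_a(h)=\mathbb P_n(\phi_a-\mathbb E\phi_a)+o_p(\sqrt{h/n}),
$$

*and that $\hat\sigma^2(b)$ is the sample variance of $\hat\phi_1-e^b\hat\phi_0$, where $\mathbb P_n(\hat\phi_a-\phi_a)^2=o_p(h)$. Then the statistic (6) satisfies $T_n(\beta)\overset d\to N(0,1)$. If $\sqrt{nh}\,|\beta|\to\infty$, then $|T_n(0)|\to\infty$ in probability.*

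*Proof.* Let $b=b_n$ be bounded. The standardized variable $\phi_1-e^b\phi_0$ has fourth moment $O(1/h)=o(n)$. Lyapunov's theorem therefore applies, and Chebyshev's inequality shows that its sample variance tends to one. Replacing $\phi_a$ by $\hat\phi_a$ changes the unstandardized sample standard deviation by $o_p(\sqrt h)$. Thus, by (1),

$$
T_n(b)=\{1+o_p(1)\}\Big\{\mathcal Z_n+\frac{\sqrt n\,(e^\beta-e^b)\mu_0(h)}{\sigma(b)}\Big\},\qquad \mathcal Z_n\overset d\to N(0,1).
$$

Both claims follow, since $\mu_0(h)\asymp h$, $\sigma^2(b)\asymp h$ and $\beta$ is bounded. $\square$

Put $h_*=n^{-\gamma}$, so that $h=h_*/\rho_n$ and $L=h_*^{-(k+1)}$. Comparing exponents of $n$ shows that (4) implies

$$
h_*^{k+2}\,(h_*^{k+1}/n)^{2s/k}\le\sqrt{h_*/n}\qquad\text{for all }k\ge1, \tag{A.8}
$$

with equality at a maximizing $k$.

By Lemma 1 and (A.8), every $\hat Q$ has bias at most $C\rho_n^{-k-3/2}\sqrt{h/n}$ and variance at most $C\rho_n^{-k-1}h/n$. The coefficients in Step 2 are bounded, so their dependence on the data does not matter. Together with (A.2), this gives

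$$
\hat\Delta_a-\Delta_a=o_p(\sqrt{h/n}).
$$

Apply Lemma 2 with $\hat\phi_a=\phi_a=I(A=a)N(h)/\pi_a$. Poisson domination gives the moment bounds. Conditioning on $A$ gives

$$
\sigma^2(b)\ge\operatorname{Var}\{N(h)\mid A=1\}\ge P\{N(h)=0\mid A=1\}\,P\{N(h)\ge1\mid A=1\}\ge M^{-1}e^{-4M}h .
$$

This proves (a). In (b), $\sqrt{nh}\,\delta_n=(\delta_n/r_n)\rho_n^{-1/2}\ge(\delta_n/r_n)^{1/2}\to\infty$, so Lemma 2 completes the proof. $\square$

### III. Proof of Theorem 2 (Lower Bound)

We construct laws that satisfy $H_0$ exactly on all of $[0,1]$ and whose mixture is close to $P_\delta$.

**Lemma 3.** *Fix $k\ge1$. There are positive constants $c_0$, $C$ and $C_0,C_1,\dots$, depending only on $k$, with the following property. Let $0<h\le1/4$, let $m\ge1$ be an integer, and let $w_D,w_Y\in(0,c_0]$. Put $\eta=h/(km)$ and $\delta=h^{k+1}w_Dw_Y$. Then there is a finite family of laws $P_\xi\in\mathcal P_0$, with $\beta=0$ and $\lambda_a^C\equiv1$, such that:*

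*(i) on each simplex, the partial derivatives of order $j\ge0$ of $\lambda_a^D-1$ and $\lambda_a^Y-1$ are bounded by $C_jw_D\eta^{-j}$ and $C_jw_Y\eta^{-j}$, respectively;*

*(ii) the total variation distance between $P_\delta^{\otimes n}$ and the average of the $P_\xi^{\otimes n}$ is at most*

$$
C\sqrt{nh}\,\delta+\Big[\exp\big\{Cn^2h^{2k+2}(w_D^2+w_Y^2)^2m^{-k}\big\}-1\Big]^{1/2}.
$$

*Proof. Construction.* Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^k$, with $|\psi|\le1$ and $\int\psi=0$.

Let $h_i=4^ih$ for $0\le i\le i_*$, where $i_*$ is the largest index with $4h_{i_*}\le1$. Put $\chi_i(t)=\chi(t/h_i-3)$ for $i\le i_*$, $\chi_{i_*+1}=0$, and $\omega_i=\chi_i-\chi_{i+1}$. On $[0,1]$, the function $\omega_i$ vanishes outside $[3h_i,16h_i]$, and $\sum_i\omega_i=\chi_0$. Define

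$$
\theta(t)=1+(e^\delta-1)\chi_0(t),\qquad\Theta(t)=\int_0^t\theta(u)\,du .
$$

On $(h_i,2h_i)$, $\theta$ has a constant value $\theta_i$, equal to $1$ for $i=0$ and to $e^\delta$ otherwise. Let $P^\circ$ be the law with $\lambda_1^Y=\theta$ and all other intensities equal to one.

The cubes

$$
B_i=\prod_{j=1}^k\big(h_i+(j-1)h_i/k,\ h_i+jh_i/k\big)
$$

are disjoint sets of histories of length $k$. Divide $B_i$ into $(4^im)^k$ cells of side $\eta$. Give each cell $l$, with lower corner $x^{(l)}$, a sign $\xi_l\in\{-1,1\}$, and set

$$
\psi_i(x)=\sum_{l\subset B_i}\xi_l\,\psi\{(x-x^{(l)})/\eta\}.
$$

For all signs, $\int\psi_i=0$ and $\int\psi_i^2=(h_i/k)^k\int\psi^2$.

Put $w_{\bullet,i}=w_\bullet(h/h_i)^{(k+1)/2}$, so that $h_i^{k+1}w_{D,i}w_{Y,i}=\delta$. Define

$$
f_i^D(t)=w_{D,i}h_i\,\chi(t/h_i-2),\qquad 
f_i^Y(t)=\frac{e^\delta-1}{\theta_i^k\,w_{D,i}h_i\int\psi_i^2}\int_0^t\omega_i(u)e^{\Theta(u)}du .
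$$

Writing a dot for the time derivative, we have $|\dot f_i^\bullet|\le Cw_{\bullet,i}$ and $|f_i^\bullet|\le Cw_{\bullet,i}h_i$. Each $\dot f_i^\bullet$ is supported in an interval of length at most $16h_i$. Moreover,

$$
\dot f_i^Df_i^Y=0,\qquad f_i^D\dot f_i^Y=w_{D,i}h_i\,\dot f_i^Y . \tag{A.9}
$$

Let $U^\bullet(t,x)=\sum_i\psi_i(x)f_i^\bullet(t)$ when $|x|=k$, and $U^\bullet=0$ otherwise. Define $P_\xi$ by

$$
\lambda_0^D=1-\frac{\dot U^D}{1+U^D},\qquad\lambda_1^Y=\theta-\frac{\dot U^Y}{1+U^Y},
$$

with all other intensities equal to one. For small $c_0$, we have $|U^\bullet|\le1/2$ and all intensities lie in $[1/2,2]$. Each differentiation costs at most a constant times $\eta^{-1}$, and $\delta\le w_Y$. This proves (i).

*The null hypothesis holds.* Both $f_i^\bullet$ vanish up to time $2h_i$. For $x\in B_i$ and $t>2h_i$,

$$
q_0=e^{-2t}(1+\psi_if_i^D),\qquad q_1=\theta_i^ke^{-t-\Theta}(1+\psi_if_i^D)(1+\psi_if_i^Y).
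$$

Let $S_a(t)$ be the counterfactual survival probability, which is the integral of $q_a(t,\cdot)$ over histories. Its derivative is minus the integral of $q_a\lambda_0^D$. Hence, by (A.9) and $\int\psi_i=0$,

$$
\dot S_1=-S_1+\sum_i\theta_i^ke^{-t-\Theta}\dot f_i^D\int\psi_i(1+\psi_if_i^Y)\,dx=-S_1 .
$$

Likewise $\dot S_0=-S_0$. Thus $S_0=S_1=e^{-t}$, and $\dot\mu_0=e^{-t}$. Using (A.9) again,

$$
\dot\mu_1=\theta e^{-t}-\sum_i\theta_i^ke^{-t-\Theta}\dot f_i^Y\int\psi_i(1+\psi_if_i^D)\,dx
=e^{-t}\Big\{\theta-(e^\delta-1)\sum_i\omega_i\Big\}=e^{-t}.
$$

So (1) holds with $\beta=0$.

*The distance bound.* The laws $P_\xi$ and $P^\circ$ differ only during the sojourn after the $k$th recurrence. Let $x$ be the first $k$ recurrence times, and let $t$ be the end of that sojourn, with $t=1$ if no further transition occurs. The likelihood ratio of one subject is

$$
1+U^D-\dot U^D\,I(\text{death at }t)\quad\text{in arm }0,
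$$

$$
1+U^Y-\theta^{-1}\dot U^Y\,I(\text{recurrence at }t)\quad\text{in arm }1,
$$

and it is 1 if there are fewer than $k$ recurrences.

The ratio thus equals $1+\sum_l\xi_lg_l$, where the $g_l$ do not depend on the signs and have disjoint supports. Each $g_l$ has mean zero under $P^\circ$, because the ratio has mean one for every choice of signs.

Under $P^\circ$, the history $x$ falls in a given cell of $B_i$ with probability at most $C\eta^k$. Given $x$, the next transition falls in the support of $\dot f_i^\bullet$ with probability at most $Ch_i$. Therefore

$$
\nu_l:=\mathbb E_{P^\circ}g_l^2\le C\eta^kh_i(w_{D,i}^2+w_{Y,i}^2)\le C(4^im)^{-k}h^{k+1}(w_D^2+w_Y^2).
$$

Summing over the cells of each $B_i$ and then over $i$ gives

$$
\sum_l\nu_l^2\le Cm^{-k}h^{2k+2}(w_D^2+w_Y^2)^2 .
$$

Let $\xi,\xi'$ be independent vectors of uniform signs. The second moment of the likelihood ratio of the mixture with respect to $(P^\circ)^{\otimes n}$ is

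$$
\mathbb E_{\xi,\xi'}\Big(1+\sum_l\xi_l\xi_l'\nu_l\Big)^n\le\prod_l\cosh(n\nu_l)\le\exp\Big(\frac{n^2}2\sum_l\nu_l^2\Big).
$$

Here the quantity in parentheses on the left is nonnegative, being the expectation of a product of likelihood ratios. The Cauchy–Schwarz inequality now gives the second term in (ii).

Finally, $P_\delta$ and $P^\circ$ differ only in $\lambda_1^Y$ on $[0,4h]$, and by at most $C\delta$. Their Kullback–Leibler divergence is at most

$$
\int_0^{4h}\{e^\delta\log(e^\delta/\theta)-e^\delta+\theta\}\,dt\le Ch\delta^2 .
$$

Pinsker's inequality gives the first term in (ii). $\square$

To prove Theorem 2, let $k$ attain the maximum in (4). Apply Lemma 3 with

$$
h=n^{-\gamma},\qquad m=\lceil(n/h)^{1/k}\rceil,\qquad w_D=w_Y=(\delta_n/h^{k+1})^{1/2}.
$$

Then $r_n=(nh)^{-1/2}$ and $\eta\asymp(h^{k+1}/n)^{1/k}$. Equality in (A.8) gives $h^{k+1}\eta^{2s}\asymp r_n$, so $w_D=w_Y=o(\eta^s)$.

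By (i), the derivatives of order $j$ of the perturbations are $o(\eta^{s-j})$. For $s>0$, use $j=\lceil s\rceil-1$ at distances above $\eta$ and $j=\lceil s\rceil$ at distances below $\eta$. This shows that the perturbations have Hölder-$s$ norm $o(1)$. Hence $P_\xi\in\mathcal P_s$ for large $n$.

The bound in (ii) is at most

$$
C\delta_n/r_n+\big[\exp\{C(\delta_n/r_n)^2\}-1\big]^{1/2}\to0 .
$$

The power of any test at $P_{\delta_n}$ therefore exceeds its average rejection probability over the null laws $P_\xi$ by at most $o(1)$. $\square$

### IV. Proof of Theorem 3 (Fitted Intensities)

Let $V_a$, $G_a$ and $\phi_a$ be the versions of $\hat V_a$, $\hat G_a$ and (7) built from the true intensities and weights. Then $\mathbb E\phi_a=V_a(0,\emptyset)=\mu_a(h)$.

Let $\zeta$ be the largest uniform error on $[0,1]$ of the Nelson–Aalen estimators. Each of their risk sets contains every subject of the relevant arm and half who has no transition by time 1. It thus has size at least $cn$ throughout, with probability tending to one. Doob's inequality for the stopped Nelson–Aalen martingale gives $\zeta=O_p(n^{-1/2})$. Truncation at $M$ does not increase the error.

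We now condition on the training half. Put $\bar e=e_Y+e_D$, $d^Y=\lambda_a^Y-\hat\lambda_a^Y$ and $d^D=\lambda_0^D-\hat\lambda_0^D$.

*An exact bias formula.* We have $0\le V_a,\hat V_a\le Mh$, so $G_a$ and $\hat G_a$ are bounded. Conditioning on the next transition shows that $\hat V_a(\cdot,x)$ is absolutely continuous, with

$$
-\partial_t\hat V_a=\hat\lambda_a^Y\hat G_a-\hat\lambda_0^D\hat V_a,\qquad\hat V_a(h,x)=0 . \tag{A.10}
$$

Under the true counterfactual intensities, the process $N(u)+I(\text{alive at }u)\hat V_a(u,X_{u+})$ therefore has drift $d^Y\hat G_a-d^D\hat V_a$ while the subject is alive. Starting this process from $(t,x)$ gives

$$
(V_a-\hat V_a)(t,x)=\mathbb E_{t,x}\int_t^hI(\text{alive at }u)\,(d^Y\hat G_a-d^D\hat V_a)(u,X_u)\,du . \tag{A.11}
$$

Take expectations in (7), use $p_aW_a=p_0R_a=q_a$, and apply (A.11) at $(0,\emptyset)$. This yields

$$
\mathbb E\hat\phi_a-\mu_a(h)=\big\langle q_a(\hat W_a/W_a-1)\hat G_ad^Y\big\rangle-\big\langle q_a(\hat R_a/R_a-1)\hat V_ad^D\big\rangle . \tag{A.12}
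$$

*Bounds on the remainder.* Let $t\le h$ and $k=|x|$. All true and fitted weights, and their reciprocals, are at most $C^{k+1}$. Comparing their logarithms, and using (A.11) for the last line, gives

$$
\begin{aligned}
|\hat W_a/W_a-1|&\le C^{k+1}\{\zeta+he_DI(k\ge1)\},\\
|\hat R_a/R_a-1|&\le C^{k+1}\{\zeta+he_Y+e_YI(k\ge1)\},\\
|\hat V_a-V_a|+|\hat G_a-G_a|&\le C(1+k)h\bar e .
\end{aligned} \tag{A.13}
$$

The indicator in the first line comes from the use of $\hat B_a$. Since $\hat V_a\le Mh$, formulas (A.1), (A.12) and (A.13) give

$$
|\mathbb E\hat\phi_a-\mu_a(h)|\le C(h\zeta\bar e+h^3e_Ye_D). \tag{A.14}
$$

Next, center the integrals in (7) at the true intensities. The difference $\hat\phi_a-\phi_a$ then consists of a constant, two drift integrals and two martingale integrals. The constant and the drift integrals have $L_2$ norm at most $Ch\bar e$. The martingale integrands are $\hat W_a\hat G_a-W_aG_a$ and $\hat R_a\hat V_a-R_aV_a$, and both are at most $C^{k+1}(\zeta+h\bar e)$ in absolute value. The isometry and (A.1) give

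$$
\mathbb E(\hat\phi_a-\phi_a)^2\le C(h^2\bar e^2+h\zeta^2). \tag{A.15}
$$

Under (8), the right side of (A.14) is $o_p(\sqrt{h/n})$ and that of (A.15) is $o_p(h)$. The conditional Chebyshev and Markov inequalities, applied to each half, give the expansion and the mean square condition in Lemma 2.

*Moments.* We have $|\phi_a|\le C^{N(h)+1}[h+I\{N(h)\ge1\}]$, so $\mathbb E\phi_a^2+\mathbb E\phi_a^4\le Ch$. Solving the true version of (A.10) at the empty history gives

$$
ch\le\mu_1(h)=\int_0^he^{-\mathcal I\lambda_0^D(t,\emptyset)}\lambda_1^Y(t,\emptyset)G_1(t,\emptyset)\,dt .
$$

By the Cauchy–Schwarz inequality, $\int_0^hG_1(t,\emptyset)^2dt\ge ch$. On $\{A=1\}$, the only random part of $\phi_1-e^b\phi_0$ is the recurrence martingale. Therefore

$$
\sigma^2(b)\ge\langle p_1\lambda_1^YW_1^2G_1^2\rangle\ge ch ,
$$

and Lemma 2 proves (a).

*Part (b).* The choice $h=1/(n\tilde r_n\delta_n)$ gives

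$$
h\le\tilde r_n/\delta_n\to0,\qquad nh\to\infty,\qquad nh^5\varepsilon_Y^2\varepsilon_D^2\le(\tilde r_n/\delta_n)^5\to0,\qquad nh\delta_n^2=\delta_n/\tilde r_n\to\infty .
$$

The claims about level and power follow from (a).

For the lower bound, let $\delta_n=o(\tilde r_n)$. Since $\varepsilon_Y\ge n^{-1/2}$, we have $\tilde r_n\le2\varepsilon_Y$, so $P_{\delta_n}$ belongs to the class for large $n$. There are two cases.

If $\tilde r_n\le2n^{-1/2}$, compare $P_{\delta_n}$ with the null law whose intensities all equal one. By Pinsker's inequality, the $n$-fold products are within $C\sqrt n\,\delta_n=o(1)$ in total variation.

Otherwise, $\tilde r_n\le2n^{-2/5}(\varepsilon_Y\varepsilon_D)^{1/5}$. Then $h=1/(n\tilde r_n^2)$ satisfies $h<1/4$ and $h^2\varepsilon_Y\varepsilon_D\ge\tilde r_n/32$. Apply Lemma 3 with

$$
k=1,\qquad w_D=\min(c_0,C_0^{-1})\,\varepsilon_D,\qquad w_Y=\frac{\delta_n}{h^2w_D}=o(\varepsilon_Y).
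$$

By (i) with $j=0$, the null laws $P_\xi$ belong to the class for large $n$ and every $m$. In (ii), the first term is $C\delta_n/\tilde r_n=o(1)$, and the second is $o(1)$ for $m=n^3$. The conclusion follows as in Theorem 2. $\square$
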